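# Three Running Sums Suffice for Universal In-Context Approximation by Fully Recurrent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model is a universal in-context approximator if, with its weights fixed, it can be prompted to approximate any target function. Petrov, Lamb, Paren, Torr and Bibi obtained this property for RNNs, LSTMs, GRUs, Linear RNNs and gated linear architectures by developing a programming language and a compiler. We give a short direct proof. Three running sums approximate every continuous function uniformly, and the analysis is one summation by parts. Three more, starting with a clock, represent every map between token sequences of a given length. Both models are three-layer Linear RNNs with diagonal 0/1 state matrices. We also recover the original bound on the prompt length, including its constant.

## 1 Introduction

Large sequence models are often adapted to a task through their input alone. This raises an approximation question with an unusual order of quantifiers: the weights are chosen first, and only the prompt may depend on the target function and the precision. For transformers, the question has been studied by Wang et al. (2023), Petrov et al. (2024b) and Hsu and Lai (2026), whose constructions use attention.

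The fully recurrent case is due to Petrov et al. (2024a), and theirs is the only proof of it that we know. They introduce a language, LSRL, and compile it to Linear RNNs through thirteen cases of graph rewriting. They then write two lookup programs in it, using approximate Boolean logic, conditional assignments, modulo counters and a comparison buffer.

We show that the models can be written down directly. Our contributions are:

1. A three-layer model for continuous functions that never has to decide which grid cell contains the query. Its error bound therefore holds at every query, including those on cell boundaries (Sec. 4.1).
2. A three-layer model for token maps that compares no keys and halves the prompt length (Sec. 4.2).
3. A proof that diagonal state matrices suffice, which the original work left open.

Secs. 5 and 6 transfer the models to the other architectures, and App. A recovers the exact constant in the prompt length. The proofs are self-contained.

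## 2 Preliminaries

**Fully recurrent architectures.** Write $a_+=\max(a,0)$ for the ReLU, applied coordinatewise. An *MLP* is a composition of affine maps and ReLUs. A *Linear RNN* is a finite stack of layers

$$s_t=As_{t-1}+Bx_t+b,\qquad y_t=\phi(s_t),\tag{1}$$

where $\phi$ is an MLP and time starts at $t=1$. An *RNN* applies a ReLU to the right side of the state update. The *gated* version of either outputs $\gamma(x_t)\odot\phi(s_t)$, with $\gamma$ a second MLP.

We recall GRUs, LSTMs and Hawk/Griffin (De et al., 2024) where they are needed, in the form used by Petrov et al. (2024a, Apps. C–E). In that form all activations are ReLUs. Hawk/Griffin has no normalisation or residual connections, and its convolution spans the whole input. Outputs are read through an affine map. As in that work, Mamba is represented only by the Gated Linear RNN.

**Approximation with fixed recurrent networks.** Abadie et al. (2026) construct, for each continuous function on $[-1,1]$, a ReLU RNN whose output converges to it over time. Their network depends on the target, and its state update is non-linear. See also arXiv:2612.30035, which accumulates increments in a ReLU recurrence. Here a single network with linear state updates must serve all targets.

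**In-context approximation.** The model $g$ reads a query followed by a prompt $p_1,\dots,p_N$. A vector query is one token, padded with zeros. We write $g(q,p_1,\dots,p_N)$ for the last output. Lipschitz constants refer to the $\ell_2$ norm.

**Theorem** (after Petrov et al., 2024a). *The following hold for each architecture above and all positive integers $d,m,n,V$.*

**(a)** *There is a model $g$ with tokens in $\mathbb R^{d+m+1}$ such that, for every continuous $f:[0,1]^d\to\mathbb R^m$ and every $\epsilon>0$, some prompt satisfies*

$$\sup_{q\in[0,1]^d}\|g(q,p_1,\dots,p_N)-f(q)\|_2\le\epsilon.\tag{2}$$

*For Lipschitz $f$, one can take $N=O(\epsilon^{-d})$ as $\epsilon\to0$.*

**(b)** *Let $\mathcal V=\{1,\dots,V\}$. There is a model such that, for every $F:\mathcal V^n\to\mathcal V^n$, some prompt of $nV^n$ tokens from $\mathcal V$ makes the last $n$ outputs equal $F(q)$ for every query $q\in\mathcal V^n$.*

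**(c)** *For every $D\ge d$, there is a model that achieves (2), for all continuous $f$ and all $\epsilon>0$, with prompt tokens in $[0,1]^D$. If $D>m$ and $f:[0,1]^d\to[0,1]^m$ is $L$-Lipschitz with $L>0$, one can take*

$$N\le\left\lceil\frac{L\sqrt d}{2\epsilon}\right\rceil^{d}.$$

Parts (a) and (b) are the two universality results. Part (c) covers the remaining details of the original formulation. Its hypothesis class is defined with $D=d$, its construction uses $D=d+m+1$, and its prompt length is the displayed number of grid cells.

## 3 Summing Models

**Summing layers.** Call (1) a *summing layer* if $s_0=0$ and $A$ is diagonal with entries in $\{0,1\}$. Such a layer keeps running sums of some coordinates of $Bx_t+b$, passes the others through, and applies an MLP. A *summing model* is a stack of these layers, so it is a Linear RNN.

**Operations within a time step.** Since $a=a_+-(-a)_+$, an MLP can carry a value through a layer unchanged. MLPs can therefore be run side by side as well as composed. They compute $|a|=a_++(-a)_+$ and $\max(a,b)=a+(b-a)_+$, and hence also minima and $\|\cdot\|_\infty$.

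We need two more exact operations. For $c\ge0$, the point of $[-c,c]$ nearest to $a$ is

$$\operatorname{clip}(a,c)=(a+c)_+-(a-c)_+-c.$$

Let $[i=j]$ be $1$ if $i=j$ and $0$ otherwise. For integers $i,j$ and $0\le a\le C$, with $C$ fixed,

$$a\,[i=j]=\bigl(a-C|i-j|\bigr)_+.\tag{3}$$

**Prior work on these ingredients.** Placing the query first and accumulating the answer in a linear state come from Petrov et al. (2024a), and (3) is a one-term version of their conditional. Describing a function by quantised increments along a grid goes back to Kolmogorov and Tikhomirov (1959), and Yarotsky (2018) used it for ReLU networks. Building a partition of unity by telescoping is also classical (compare Rudin, 1987, Thm. 2.13). Our observation is that clipping quantised increments against a running sum performs this interpolation exactly, without a multiplicative gate.

## 4 Universal In-Context Approximation with Three Linear Layers

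We prove (a) and (b) with one summing model each.

### 4.1 Approximating continuous functions

The original program tests whether the query lies in a grid cell. An MLP is continuous, so it can only approximate this test, and its slope is fixed while the cells shrink. In Listing 1 of Petrov et al. (2024a), with slope $\mu$ and cell width $\delta$, each coordinate bump has height at most $\mu\delta$. No cell passes the test once $\delta\le1/(2\mu)$, so that program as printed needs a larger $\mu$ for higher precision.

We avoid the test. The prompt walks through the domain and lists the increments of $f$, and the model starts adding them up as the walk passes the query. Starting gradually does no harm, because it only averages nearby values of $f$.

**The model.** Split each token as $x_t=(\xi_t,\Delta_t,\rho_t)\in\mathbb R^d\times\mathbb R^m\times\mathbb R$. Starting from zero, set

$$\begin{aligned}
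u_t&=u_{t-1}+\xi_t,\\
c_t&=c_{t-1}+(\rho_t-\|u_t\|_\infty)_+,\\
y_t&=y_{t-1}+\operatorname{clip}(\Delta_t,c_t),
\end{aligned}\tag{4}$$

with coordinatewise clipping, and output $y_t$. These are three summing layers, with states $(u_t,\Delta_t,\rho_t)$, $(c_t,\Delta_t)$ and $y_t$.

**The prompt.** Take numbers $0<\eta\le\rho$, points $z_1,\dots,z_M\in\mathbb R^d$ and values $v_1,\dots,v_M\in\eta\mathbb Z^m$. Put $z_0=0$ and $v_{M+1}=0$, and let $e_i$ denote the standard basis vectors. The prompt consists of $M$ blocks. Block $j$ contains

- the token $(z_{j-1}-z_j,\,0,\,\rho)$, followed by
- $\|v_j-v_{j+1}\|_1/\eta$ tokens of the form $(0,\pm\eta e_i,0)$ whose middle parts sum to $v_j-v_{j+1}$.

**Lemma.** *Let $q\in\mathbb R^d$ satisfy $\|q-z_j\|_\infty\le\rho-\eta$ for some $j$. On reading $(q,0,0)$ and this prompt, (4) outputs a convex combination of those $v_j$ for which $\|q-z_j\|_\infty<\rho$.*

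*Proof.* Tokens with last coordinate $0$ leave $c$ unchanged, and tokens with middle part $0$ leave $y$ unchanged. Throughout block $j$, therefore,

$$u=q-z_j,\qquad c=C_j:=\sum_{i\le j}(\rho-\|q-z_i\|_\infty)_+.$$

Put $\theta_j=\min(1,C_j/\eta)$. Then $0=\theta_0\le\theta_1\le\dots\le\theta_M=1$, where the last equality uses the hypothesis on $q$. Since $\operatorname{clip}(\pm\eta,C_j)=\pm\eta\theta_j$, block $j$ adds $\theta_j(v_j-v_{j+1})$ to $y$. The final output is

$$\sum_{j=1}^M\theta_j(v_j-v_{j+1})=\sum_{j=1}^M(\theta_j-\theta_{j-1})\,v_j.$$

The weights are non-negative and sum to $1$. If $\|q-z_j\|_\infty\ge\rho$, then $C_j=C_{j-1}$ and the $j$-th weight is zero. ∎

**Proof of (a) for summing models.** For a positive integer $k$, take $\eta=1/k$ and $\rho=2/k$. Let the $z_j$ be the points of $\{0,1/k,\dots,1\}^d$, and let $v_j$ be $f(z_j)$ rounded down coordinatewise to $\eta\mathbb Z^m$. Write

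$$\omega(r)=\sup\{\|f(q)-f(q')\|_2:\|q-q'\|_2\le r\}.$$

The Lemma applies to every $q\in[0,1]^d$. Each $v_j$ in the convex combination, and hence the output, lies within

$$\omega(2\sqrt d/k)+\sqrt m/k$$

of $f(q)$. This tends to $0$ by uniform continuity, which proves (2).

If $f$ is $L$-Lipschitz, $k=O(1/\epsilon)$ suffices. List the grid in *snake order*, so that it starts at a corner and consecutive points are neighbours. Every rectangular grid has such an order: induct on $d$, traversing successive slices alternately forwards and backwards. Each block but the last then has at most $1+m(L+1)$ tokens, and the last has $O(k)$. Thus $N=O(k^d)=O(\epsilon^{-d})$. ∎

App. A derives (c) from the same recurrence and the same Lemma.

### 4.2 Representing maps between token sequences

If the prompt lists the values of $F$ in a fixed order, it needs no keys. The query, read as a number in base $V$, tells the model when its answer will arrive.

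**The prompt.** The address map

$$a(q)=n\sum_{i=1}^nV^{i-1}(q_i-1)$$

is a bijection from $\mathcal V^n$ onto $\{0,n,\dots,nV^n-n\}$. Define a prompt of length $nV^n$ by $p_{a(q')+i}=F(q')_i$ for all $q'\in\mathcal V^n$ and $1\le i\le n$.

**The model.** The first layer sums the constant $1$ to obtain the time $t$. Starting from zero, set

$$\begin{aligned}
a_t&=a_{t-1}+n\sum_{i=1}^nV^{i-1}(x_t-1)\,[t=i],\\
r_{t,i}&=r_{t-1,i}+x_t\,[t=n+a_t+i]\qquad(1\le i\le n),\\
y_t&=\sum_{i=1}^nr_{t,i}\,[t=nV^n+i].
\end{aligned}\tag{5}$$

**Proof of (b) for summing models.** For $t\le n$ we have $a_t\ge0$, so nothing is added to $r$. For $t\ge n$ we have $a_t=a(q)$. Coordinate $i$ of $r$ therefore changes exactly once, at time $n+a(q)+i$, when it becomes $p_{a(q)+i}=F(q)_i$. This time is at most $nV^n+i$, so $y_{nV^n+i}=F(q)_i$. The input has length $nV^n+n$, so these are the last $n$ outputs.

Every bracket in (5) compares integers, and $x_t-1$, $x_t$ and $r_{t,i}$ all lie in $[0,V]$. Hence (3) with $C=V$ computes all the products. The model consists of three summing layers, with states $(t,x_t)$, $(t,x_t,a_t)$ and $(t,r_t)$. ∎

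## 5 Universal In-Context Approximation with Gated Linear Architectures

It remains to realise every summing model exactly in the other architectures. This section and the next shorten the conversions of Petrov et al. (2024a), keeping their ideas of constant gates, a convolution kernel and sign splitting. A *gate* is a ReLU of an affine map. With zero weights and a suitable bias, it is constantly $0$ or constantly $1$. Widths are matched by padding with zeros.

**Gated Linear RNNs.** Take $\gamma\equiv1$.

**Hawk.** A block, with gates $\gamma^1_t,\gamma^2_t,\gamma^3_t$ and decay $\alpha_t=(\Lambda_+)^{8\gamma^1_t}$, computes

$$\begin{aligned}
\bar x_t&=\sum_{j=0}^{t-1}\kappa_jW_ax_{t-j}+b_a,\\
h_t&=\alpha_t\odot h_{t-1}+\sqrt{1-\alpha_t^2}\odot\gamma^2_t\odot\bar x_t,\\
o_t&=W_o(\gamma^3_t\odot h_t)+b_o,\\
y_t&=W_m\bigl((W_eo_t+b_e)\odot(W_fo_t+b_f)_+\bigr)+b_m.
\end{aligned}$$

Set all gates to $1$, and take $\Lambda=0$, $W_a=W_o=I$ and $b_a=b_o=0$. Then $o_t=\bar x_t$. The kernel $\kappa=(I,A,A,\dots)$ gives $o_t=Ao_{t-1}+x_t$, because $A^2=A$. With $W_e=0$ and $b_e=1$, the last line is an arbitrary MLP with one hidden layer. Further blocks with $A=0$ supply the input map $Bx+b$ and any additional MLP layers.

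**Griffin.** Griffin interleaves these blocks with local attention blocks, which we make the identity. Use one head, a window of one token, and identity value and output matrices. In the accompanying gated MLP, take $W_e=W_m=I$, $W_f=0$, $b_f=1$ and $b_e=b_m=0$. If the skip connection around attention is retained, a zero value matrix works for any window.

## 6 Universal In-Context Approximation with Non-linear Architectures

Given a layer (1), put $h_t=((s_t)_+,(-s_t)_+)$. Then $s_{t-1}$ is a linear function of $h_{t-1}$, so $(s_t,-s_t)$ is affine in $(h_{t-1},x_t)$. Thus

$$h_t=(Uh_{t-1}+Wx_t+b')_+\tag{6}$$

for suitable $U,W,b'$. A hidden MLP layer also has this form, with $U=0$. Affine maps between layers can be absorbed into the next $W$ and $b'$. Every summing model is therefore a stack of cells (6) followed by an affine read-out.

**RNNs and Gated RNNs.** The cell (6) is a layer with $\phi$ the identity and $\gamma\equiv1$.

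**GRUs.** The update is

$$h_t=(1-\gamma^1_t)\odot h_{t-1}+\gamma^1_t\odot\bigl(U(\gamma^2_t\odot h_{t-1})+Wx_t+b'\bigr)_+.$$

Setting both gates to $1$ gives (6).

**LSTMs.** With memory cell $\ell_t$, the update is

$$\ell_t=\gamma^1_t\odot\ell_{t-1}+\gamma^2_t\odot(Uh_{t-1}+Wx_t+b')_+,\qquad h_t=\gamma^3_t\odot(\ell_t)_+.$$

Setting $\gamma^1_t=0$ and $\gamma^2_t=\gamma^3_t=1$ gives (6).

Together with App. A, this proves the Theorem for every listed architecture. ∎

## 7 Discussion and Conclusions

Running sums with MLPs between them are enough for universal in-context approximation. The state dimensions are $O(d+m)$ in (4) and $O(n)$ in (5), regardless of the target, the precision or the vocabulary size. Both summing models have integer weights. If their inputs are multiples of $2^{-p}$, so are all intermediate values, and fixed-point arithmetic with enough range evaluates them exactly.

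**Limitations.** Like the original, this is an existence result and says nothing about trained models. We use the architectural conventions of Sec. 2 and make no claim for saturating activations, short convolutions or strictly contracting state matrices. Our token prompt lists the whole table, whereas the original key–value format also accepts partial tables. We do not revisit the original experiments on robustness to weight noise.

## References

- V. Abadie, C. Hutter and H. Bölcskei. 2026. Recurrent neural networks approximate continuous functions. arXiv:2606.20325.
- P. Bartlett, V. Maiorov and R. Meir. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10(8).
- S. De et al. 2024. Griffin: Mixing gated linear recurrences with local attention for efficient language models. arXiv:2402.19427.
- J. Hartmanis and R. Stearns. 1965. On the computational complexity of algorithms. *Transactions of the AMS* 117.
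- A. Hsu and R. Lai. 2026. Training-free universal approximation by prompting random transformers. arXiv:2608.09558.
- A. Kolmogorov and V. Tikhomirov. 1959. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14(2).
- *Optimal all-time approximation and width separation in fixed ReLU recurrences.* 2026. arXiv:2612.30035.
- A. Petrov, T. Lamb, A. Paren, P. Torr and A. Bibi. 2024a. Universal in-context approximation by prompting fully recurrent models. *NeurIPS*. arXiv:2406.01424.
- A. Petrov, P. Torr and A. Bibi. 2024b. Prompting a pretrained transformer can be a universal approximator. *ICML*.
- W. Rudin. 1987. *Real and Complex Analysis*, 3rd edition. McGraw-Hill.
- Y. Wang, J. Chauhan, W. Wang and C.-J. Hsieh. 2023. Universality and limitations of prompt tuning. *NeurIPS*.
- D. Yarotsky. 2018. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*. arXiv:1802.03620.

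## A Bounded Tokens and the Exact Prompt Length

We prove (c) for summing models by letting each prompt token trigger several steps of (4). This is the linear speed-up idea of Hartmanis and Stearns (1965), implemented with bit extraction (Bartlett et al., 1998). Fix

$$H=\lceil(m+1)/D\rceil,\qquad J=8d,\qquad R=152dm,\qquad S=\operatorname{diag}(2,1,\dots,1)\in\mathbb R^{d\times d}.$$

The matrix $S$ refines the grid in one direction, which leaves room for the rounding error.

**The model.** The model keeps a clock $t$. Using (3), it stores the query in a register $q$. In the same way, it reads $\eta\in(0,1]$ and an offset $w\in[0,1]^m$ from the first $H$ prompt tokens, the *header*. Consider the following *menu* of $2d+2m+2$ inputs to (4):

$$(Sq,0,0),\qquad(\pm e_i,0,0),\qquad(0,\pm\eta e_i,0),\qquad(0,0,J+1).$$

Repeat the menu $R$ times to form a list of length $P$. Each token after the header is $(\nu/2^P,0,\dots,0)$ for an integer $0\le\nu<2^P$. At every time step, after updating $t,q,\eta,w$, the model does the following.

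1. It computes $\nu=2^P\min\bigl(x_{t,1},(t-H-1)_+\bigr)$, which is $0$ during the query and the header.
2. It extracts the $P$ bits of $\nu$. The leading bit is $(\nu-2^{P-1}+1)_+-(\nu-2^{P-1})_+$. Subtracting $2^{P-1}$ times this bit and repeating with $P-1$ gives the rest.
3. It multiplies each list entry by its bit. This uses (3), as each coordinate has a known sign and magnitude at most $J+1$.
4. It applies (4) to the $P$ results in turn, and outputs $w+y$.

A zero input leaves $u,c,y$ unchanged. Hence one prompt token can execute any sequence of at most $R$ menu items.

**It is a summing model.** Order the registers as $s^1=t$, $s^2=(q,\eta,w)$, $s^3=u$, $s^4=c$, $s^5=y$. Each update adds to one register an MLP function of $x_t$ and earlier registers. Composing the updates within one time step gives

$$s^i_t=s^i_{t-1}+\delta_i(x_t,s^1_{t-1},\dots,s^{i-1}_{t-1})$$

for MLPs $\delta_i$.

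Begin with a layer that passes $x_t$ through. Given $(x_t,s^1_{t-1},\dots,s^{i-1}_{t-1})$, an MLP appends two copies of $\delta_i$. The next layer sums one copy to get $s^i_t$, and its MLP subtracts the other to get $s^i_{t-1}$. After five such layers, $x_t$ and all the previous register values are available, and the last MLP computes the output. The states have dimension $O(D+m)$, and the MLPs have size polynomial in $D$ and $m$.

**The error.** Let $K$ be a positive integer and $k=2JK$. Execute $(Sq,0,0)$ a total of $k$ times, so that $(u,c,y)=(kSq,0,0)$. The point $kSq$ lies in $[0,2k]\times[0,k]^{d-1}$. Tile this box with $M=2K^d$ cubes of side $2J$, and list their integer centres $z_j$ in snake order from $(J,\dots,J)$. Put $\zeta_j=(kS)^{-1}z_j$, and let $v_j$ be $f(\zeta_j)-w$ rounded down to $\eta\mathbb Z^m$.

Now execute the prompt of the Lemma with $\rho=J+1$. The first token of each block has the same effect as a sequence of unit moves followed by $(0,0,J+1)$, so menu items suffice. The Lemma applies to $kSq$ because $J\le\rho-\eta$. Each index $j$ with positive weight satisfies $\|kS(q-\zeta_j)\|_\infty<J+1$, whence

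$$\|q-\zeta_j\|_2\le\frac{J+1}{2JK}\sqrt{d-\tfrac34}\le\Bigl(1+\frac1{8d}\Bigr)\Bigl(1-\frac3{8d}\Bigr)\frac{\sqrt d}{2K}\le\Bigl(1-\frac1{4d}\Bigr)\frac{\sqrt d}{2K}.$$

The output $w+y$ therefore differs from $f(q)$ by at most

$$\omega\!\left(\Bigl(1-\frac1{4d}\Bigr)\frac{\sqrt d}{2K}\right)+\eta\sqrt m.\tag{7}$$

Taking $w=0$, $K$ large and $\eta$ small proves the first claim of (c).

**The length.** Suppose $D>m$, so that $H=1$. Let $f:[0,1]^d\to[0,1]^m$ be $L$-Lipschitz, and put $K=\lceil L\sqrt d/(2\epsilon)\rceil$.

If $K=1$ or $\epsilon\ge\sqrt m$, use the header alone with $w=f(\tfrac12,\dots,\tfrac12)$. The error is at most $\min(L\sqrt d/2,\sqrt m)\le\epsilon$.

Otherwise, take $\eta=\epsilon/(4d\sqrt m)<1$ and $w=f(\zeta_M)$. Then (7) is at most $\epsilon$, and $v_M=v_{M+1}=0$. We count the menu items.

- Scaling the query takes $16dK$ items, and moving to $z_1$ takes $8d^2$.
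- Each later move takes $16d$ items, and each block uses $(0,0,J+1)$ once.
- Consecutive values $f(\zeta_j)$ differ by at most $L/K\le2\epsilon$. Each increment $v_j-v_{j+1}$ therefore takes at most $2\epsilon\sqrt m/\eta+m\le9dm$ items.

Since $K\ge2$, we have $d\le K^d$ and $K^d\le2(K^d-1)$. The total is at most

$$16dK+8d^2+2K^d(16d+1+9dm)\le76dmK^d\le R(K^d-1).$$

So $K^d-1$ tokens after the header suffice, and $N\le K^d$. ∎
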